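# A SHORT ANALYSIS OF MULTISWAP LOCAL SEARCH FOR k-MEDIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arya, Garg, Khandekar, Meyerson, Munagala, and Pandit showed that local search for metric $k$-median, with at most $p$ facilities exchanged in a step, has locality gap $3+2/p$. We give a short, self-contained proof for every $p\ge1$. Their proof and its simplification by Gupta and Tangwongsan both partition the local and the global optimum into matched blocks and then add up a weighted family of swaps. Ours keeps the swap inequality of Gupta and Tangwongsan but needs neither the blocks nor the weights. Their place is taken by one number, an average price for closing a facility. We also verify a tight example for every $p$.

**Key words.** local search, $k$-median, locality gap, approximation algorithm

**AMS subject classifications.** 68W25, 90B80, 90C59

## 1. Introduction.

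In the metric *$k$-median* problem we choose $k$ facilities so that the clients, each traveling to its nearest chosen facility, cover the least total distance. A natural heuristic keeps exchanging up to $p$ chosen facilities for new ones until no such exchange helps. Its *locality gap* is the supremum, over all instances, of the cost of a solution at which it can stop divided by the optimum cost.

Charikar et al. [4] obtained the first constant-factor approximation for $k$-median by rounding a linear program. Jain and Vazirani [10] replaced the limit on the number of facilities by a price per facility. Korupolu, Plaxton, and Rajaraman [12] analyzed a local search that may open more than $k$ facilities. Arya et al. [1] showed that $k$ facilities suffice, with a locality gap of $5$ for single swaps and $3+2/p$ in general. Better ratios have since been obtained by local search on a modified objective [7] and by other methods [6, 3], and a recent preprint [14] reports $1+2/e+\epsilon$. Plain local search is still used as a step in [6] and [3].

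The proof in [1] reroutes clients through a permutation of each optimal cluster. Kanungo et al. [11], working on $k$-means, instead mapped each optimal facility to its nearest facility in the local optimum, and called the facilities missed by this map *lonely*. Gupta and Tangwongsan [9] used this map to give the simplest proof of the $3+2/p$ bound that we know; see [15, section 9.2] for a textbook treatment of single swaps. Buhai et al. [3] derive a bound of $3+O(\epsilon)$ for swaps of size $O(1/\epsilon)$ from a more general theorem.

The proofs in [1] and [9] share a combinatorial part with three steps. First, an iterative procedure partitions the two solutions into matched blocks, giving each block its own supply of facilities that are safe to close. Second, a block of size $q>p$ is replaced by $q(q-1)$ single swaps of weight $1/(q-1)$. Third, the total weight on every facility is bounded. The same scheme appears in later work on multiswaps [2].

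**Our results.** We reprove the $k$-median theorem of [1], for arbitrary metrics and all integers $p\ge1$.

1. We show that the locality gap is at most $3+2/p$ without any of the three steps above. We do not share out the lonely facilities: every swap that needs some takes the *cheapest* ones, however often they have been taken before. This is harmless because the $m$ cheapest cost at most $m$ times the average. The proof uses at most $k$ swaps and treats $p=1$ and $p>1$ together.
2. We check in a few lines that the bound is tight for every $p$. The instance is modeled on the one in [1, section 3.5], which is verified there for $p=2$ and stated to generalize.

The metric part of the argument, Lemma 3.1, is due to Gupta and Tangwongsan [9, Lemmas 2.2, 2.4, and 2.6], and we include its proof. Closing the single cheapest lonely facility is an idea from Lattanzi and Sohler's analysis of single swaps for $k$-means [13]; see also [5]. Thinking of a facility as having a price goes back to [10]. Our contribution is Lemma 3.2, where one average price handles swaps of all sizes and yields the exact constant. We do not treat the results of [1] on facility location with opening costs.

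Section 2 fixes notation. Section 3 contains the proof and the tight example, and section 4 closes with a question.

## 2. Notation and preliminaries.

An instance consists of a finite set $F$ of facilities, a finite set $C$ of clients, an integer $k$ with $1\le k\le|F|$, and distances $c_{xy}\ge0$ on $F\cup C$ that are symmetric and obey the triangle inequality. For a nonempty $T\subseteq F$ let

$$cost(T)=\sum_{j\in C}\min_{i\in T}c_{ji}.$$

We seek a set of at most $k$ facilities of least cost. Adding a facility never raises the cost, so we take a *solution* to be a set of exactly $k$ facilities. Local search assigns to each solution $S$ a set $\mathcal B(S)$ of neighboring solutions, and moves to a cheaper neighbor as long as there is one. A solution with no cheaper neighbor is *locally optimum*.

In the analysis, $S$ is a locally optimum solution and $O$ is an optimum solution; they may intersect. For a client $j$, let $s_j\in S$ and $o_j\in O$ be its nearest facilities in the two solutions, at distances $S_j$ and $O_j$. For $o\in O$, let $\eta(o)$ be a facility of $S$ nearest to $o$. All ties are broken in a fixed, arbitrary way.

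## 3. The k-median problem.

### 3.1. Local search with multiswaps.

Fix an integer $p\ge1$ and let

$$\mathcal B(S)=\{T\subseteq F \;:\; |T|=k,\ |S\setminus T|\le p\}. \tag{1}$$

The swap $\langle A,B\rangle$ closes $A\subseteq S$ and then opens $B\subseteq F$. Local optimality gives

$$cost((S\setminus A)\cup B)\ge cost(S)\qquad\text{whenever } |A|=|B|\le p. \tag{2}$$

This holds even if $B$ meets $S$: should fewer than $k$ facilities remain, reopening members of $A$ produces a neighbor of $S$ and does not raise the cost.

### 3.2. The analysis.

For $B\subseteq O$ and $A\subseteq S$ define

$$gain(B)=\sum_{j:\,o_j\in B}(S_j-O_j),\qquad loss(A)=\sum_{j:\,s_j\in A}2O_j .$$

Both functions are additive over facilities, and $loss$ is nonnegative. Their totals are $gain(O)=cost(S)-cost(O)$ and $loss(S)=2\,cost(O)$.

**Lemma 3.1** (Gupta and Tangwongsan). *Let $A\subseteq S$ and $B\subseteq O$ satisfy $|A|=|B|\le p$ and $\eta^{-1}(A)\subseteq B$. Then $gain(B)\le loss(A)$.*

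*Proof.* Perform the swap $\langle A,B\rangle$. Send each client $j$ with $o_j\in B$ to $o_j$; together these clients save $gain(B)$. Any other client $j$ stays at $s_j$ unless $s_j\in A$. In that case send it to $\eta(o_j)$, which is open because $o_j\notin B$. It then travels at most

$$O_j+c_{o_j\eta(o_j)}\le O_j+c_{o_js_j}\le S_j+2O_j ,$$

so these clients together pay at most $loss(A)$ more than before. By (2), the savings cannot exceed this amount. ∎

Let $L=S\setminus\eta(O)$ be the set of lonely facilities. Our price is their average loss,

$$\rho=loss(L)/|L|\qquad(\rho=0\text{ if }L=\emptyset).$$

For $s\in\eta(O)$ put $m_s=|\eta^{-1}(s)|-1\ge 0$. Then

$$\sum_{s\in\eta(O)}m_s=k-|\eta(O)|=|L|. \tag{3}$$

**Lemma 3.2.** *Every $s\in\eta(O)$ satisfies $gain(\eta^{-1}(s))\le loss(s)+(1+1/p)\,m_s\rho$.*

*Proof.* By (3) there are at least $m_s$ lonely facilities. List the lonely facilities in order of increasing loss.

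If $m_s<p$, let $A$ consist of $s$ and the first $m_s$ facilities on the list. Then $\eta^{-1}(A)=\eta^{-1}(s)$, and both this set and $A$ have size $m_s+1\le p$. Lemma 3.1 gives

$$gain(\eta^{-1}(s))\le loss(A)\le loss(s)+m_s\rho .$$

If $m_s\ge p$, let $z$ be the first facility on the list. Since $\eta^{-1}(z)=\emptyset$, Lemma 3.1 gives $gain(o)\le loss(z)\le\rho$ for every $o\in O$. Hence

$$gain(\eta^{-1}(s))\le (m_s+1)\rho\le(1+1/p)\,m_s\rho . \qquad ∎$$

Summing Lemma 3.2 over $s\in\eta(O)$ and using (3), we obtain

$$gain(O)\le loss(\eta(O))+(1+1/p)\,loss(L)\le(1+1/p)\,loss(S).$$

This says that $cost(S)-cost(O)\le(2+2/p)\,cost(O)$, which proves the theorem.

**Theorem 3.3.** *For every integer $p\ge1$, local search for metric $k$-median with the neighborhood (1) has locality gap at most $3+2/p$. In particular, the gap for single swaps is at most $5$.*

If clients have nonnegative demands, the same proof applies with each client's terms multiplied by its demand.

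### 3.3. Running time.

As in [1], polynomial running time comes from ignoring small improvements. Fix $0<\epsilon<1$, and move only to a neighbor of cost less than $(1-\epsilon/k)\,cost(S)$. For integer distances and a starting solution $S_0$, the search ends within $\lceil (k/\epsilon)\ln(1+cost(S_0))\rceil$ steps. Each step examines $|F|^{O(p)}$ neighbors.

At the final solution $S$, inequality (2) holds up to an additive error $\delta=\epsilon\,cost(S)/k$, and therefore so does Lemma 3.1. The proof of Lemma 3.2 for a facility $s$ adds up at most $|\eta^{-1}(s)|$ instances of Lemma 3.1, so the total error is at most $k\delta=\epsilon\,cost(S)$. Thus

$$cost(S)\le\frac{3+2/p}{1-\epsilon}\;cost(O).$$

For fixed $p$, the running time is polynomial in the input size and $1/\epsilon$.

### 3.4. Tight example.

Fix $p\ge1$ and $n\ge1$, and build a graph from two parts.

1. Take $p$ *hubs* and $p(n+1)$ *posts*. For each pair of a hub and a post, add a *pair client* joined to both by edges of length $1$.
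2. Take $n$ disjoint stars, each with a *center* joined to $p+1$ *leaves* by edges of length $2p$. Place a *leaf client* at every leaf.

The facilities are the hubs, posts, centers, and leaves. The distance between two points is the smaller of $4p$ and their shortest-path distance; this obeys the triangle inequality. A pair client is at distance $1$ from its own hub and post, and at least $3$ from every other facility. A leaf client is at distance $0$ from its leaf, $2p$ from its center, and $4p$ from every other facility.

Let $S$ consist of the posts and centers, and let $O$ consist of the hubs and leaves. Both sets have size $k=pn+p+n$. We have $cost(O)=p^2(n+1)$ and $cost(S)=cost(O)+2p(p+1)n$, so

$$\frac{cost(S)}{cost(O)}=1+2\Big(1+\frac1p\Big)\frac{n}{n+1}\;\longrightarrow\;3+\frac2p\qquad(n\to\infty).$$

To see that $S$ is locally optimum, consider a neighbor that closes $a$ posts and $b$ centers and opens $h$ hubs and $t$ leaves, where $a+b=h+t\le p$.

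1. The $t$ clients at the opened leaves save $2p$ each, and no other client saves anything.
2. The $a(p-h)$ pair clients with a closed post and an unopened hub each pay at least $2$ more.
3. Each closed center has an unopened leaf, since $t\le p$. The client at that leaf pays $2p$ more.

The cost therefore changes by at least

$$-2pt+2a(p-h)+2pb=2p(a+b-t)-2ah=2h(p-a)\ge0 .$$

Together with Theorem 3.3, this gives the following.

**Theorem 3.4.** *For every integer $p\ge1$, the locality gap of the neighborhood (1), taken over all $k$ and all metric instances, is exactly $3+2/p$.*

## 4. Conclusions and open problems.

The bound $3+2/p$ follows from one swap inequality and one average. The proof also isolates the source of the term $2/p$: a set $\eta^{-1}(s)$ that is too large to open in one step is charged for $m_s+1$ lonely facilities, while it accounts for only $m_s$ in (3). The analyses of budgeted red-blue median [8] and of local search on a modified objective [7] rely on more elaborate families of swaps. We do not know whether a few prices could replace those families as well.
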